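# Small RUMs for Head-to-Head Contests Are Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model (RUM) is a distribution over the permutations of $n$ items, and its tournament matrix lists its pairwise winning probabilities. Any RUM can be replaced by one with $\binom n2+1$ permutations and the same matrix, or by one with $O(\epsilon^{-2})$ permutations and average error $\epsilon$. We show that, unless $\mathrm P=\mathrm{NP}$, polynomial-time algorithms can hardly improve on either bound, even when constantly many permutations represent the matrix exactly.

For an absolute constant $K$, it is NP-hard to tell whether the matrix of a given RUM needs at most $K$ permutations or at least $\binom n2-O(n^{3/2})$. For each fixed $\eta\in(0,1)$, with $K$ depending on $\eta$ and $\epsilon$ polynomially small in $n$, it is NP-hard to tell whether $K$ permutations give error zero or more than $\epsilon^{-2+\eta}$ are needed for average error $\epsilon$. We also settle the complexity of a question of Almanza et al. (2022): deciding whether a tournament matrix is represented by $k$ permutations is NP-complete for every fixed $k\ge3$.

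## 1. Introduction

Random utility models describe a population of users, each of whom ranks the items and picks the best one on offer. The number of permutations in the support of a RUM determines how much it costs to store and query. It is also the number of user types that an analyst has to interpret.

In pairwise choice, the data is a tournament matrix $P$, where $P_{u,v}$ is the probability that $v$ beats $u$. Almanza et al. (2022) fit a RUM to $P$ by linear programming. On each of their five election datasets the fit is exact and uses precisely $\binom n2+1$ permutations, the bound in Carathéodory's theorem. They prove that $O(\epsilon^{-2})$ sampled permutations preserve any RUM to average error $\epsilon$. They end by asking about deciding whether $P$ has an exact representation with $k$ permutations.

Neither upper bound depends on the matrix. If the population consists of a few types, one would hope to find a much smaller model, even if not the smallest. We prove that this is intractable.

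- **Exact support $k$** (Theorem 6). The question of Almanza et al. is NP-complete for every fixed $k\ge3$. It is in P for $k\le2$.
- **Exact compression** (Theorem 12). For an absolute constant $K$, it is NP-hard to distinguish matrices that need at most $K$ permutations from those that need $\binom n2-O(n^{3/2})$. This matches Carathéodory's bound, including the leading constant.
- **Sketching** (Theorem 14). For each fixed $\eta\in(0,1)$, it is NP-hard to distinguish matrices represented exactly by $K(\eta)$ permutations from those that need more than $\epsilon^{-2+\eta}$ for average error $\epsilon$. Here $n^{-1/4}\le\epsilon\le n^{-1/5}$.

In the last two results the input includes a RUM that represents the matrix exactly. Compression is therefore hard even after fitting has been solved.

**Our approach.** A reduction must write down every entry of $P$ without knowing a satisfying assignment. We first add items that force any RUM for $P$ to split into subpopulations, each free to reorder only prescribed groups of items. One subpopulation carries an assignment, and the others cancel the information that it would leak into $P$.

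For exact compression, we construct a matrix that needs almost $\binom n2$ permutations, yet is a combination of $O(1)$ permutations if negative coefficients are allowed. We then build switches that cancel the negative terms exactly when a formula is satisfiable. For sketching, an unsatisfiable formula forces the RUM to sample from a code in which every small sample is biased.

**Implications.** Unless $\mathrm P=\mathrm{NP}$:

- The best polynomial-time approximation ratio for minimizing the support of a given RUM, while keeping its matrix, is $\Theta(n^2)$.
- The exponent 2 in the sketching bound of Almanza et al. cannot be lowered by assuming that the population has a bounded number of types.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops the splitting tool, and Section 5 applies it to fixed $k$. Section 6 encodes Boolean constraints. Sections 7 and 8 prove the two gap theorems, and Section 9 concludes. Two routine proofs appear in the Supplementary Material.

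## 2. Related work

Farias et al. (2009) proposed choosing the sparsest RUM consistent with the data. Chierichetti et al. (2021) and Almanza et al. (2022) bound the support needed to approximate an arbitrary RUM. Aledo et al. (2026) give optimization models for fitting a prescribed number of permutations to pairwise data.

The closest hardness results prescribe only part of the information in $P$. Yannakakis (1982) proved NP-completeness, for every $k\ge3$, of realizing a given *unanimity* relation with $k$ permutations. Brandt & Frank (2026) proved the same for a given *majority* relation. The margins in their construction vary with the satisfying assignment, so it does not produce a tournament matrix. They use separators to make one of three voters respect an ordered partition. Lemma 5 is a related device that works for arbitrary distributions and tolerates errors.

Boehmer et al. (2022) showed that realizing given pairwise counts is NP-complete when the number of voters is part of the input. Caprara et al. (2026) proved NP-completeness of bounding the support of a point in the correlation polytope, again with the bound in the input. We know of no earlier hardness result for representing a tournament matrix with a fixed number of permutations, and of no inapproximability result for its minimum support.

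We use several classical ideas: cancellation by reversed orders (McGarvey, 1953), the "standard example" of dimension theory (Dushnik & Miller, 1941), limited independence from BCH codes (Alon et al., 1986), and the fourth moment method (Berger, 1997).

## 3. Preliminaries

### 3.1. RUMs and Their Supports

We write permutations from lowest to highest, and $u\prec v$ means that $v$ beats $u$. A *tournament matrix* has nonnegative entries with $P_{u,v}+P_{v,u}=1$ for $u\ne v$. A RUM $R$ *represents* the matrix $M(R)_{u,v}=\Pr_{\pi\sim R}[u\prec_\pi v]$. We write $M(\pi)$ when $R$ is a single permutation. A RUM given as input is a list of permutations with rational probabilities.

**Definition 1** (Support number). *Let $s(P)$ be the smallest support size of a RUM that represents $P$, or $\infty$ if there is none.*

**Problem 2** ($k$-support). *Given a tournament matrix $P$, decide whether $s(P)\le k$.*

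Tournament matrices have $\binom n2$ free coordinates. Carathéodory's theorem therefore reduces any given RUM to $\binom n2+1$ permutations, and the reduction takes polynomial time.

The *average error* of $R$ with respect to $P$ is the mean of $|M(R)_{u,v}-P_{u,v}|$ over all pairs. It is at most the root mean square error (RMSE). Theorem 10 of Almanza et al. (2022) states that every RUM is within $\epsilon$, in both measures, of a RUM with $O(\epsilon^{-2})$ permutations.

### 3.2. Tripartite Formulas

A 3CNF formula is *tripartite* if its variables are split into three classes and every clause has one literal from each class. The following is standard.

**Observation 3.** *A Boolean circuit can be converted in polynomial time into a tripartite formula of linear size. The inputs of the circuit are variables of the first class, and an input is accepted iff it extends to a satisfying assignment. The extension is computable in polynomial time.*

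In particular, satisfiability of tripartite formulas is NP-complete.

## 4. Splitting a RUM into Branches

In this section we introduce the intermediate problem used in all our reductions.

**Definition 4** (Scheme). *A* scheme *on a set $V$ consists of* branches *$c=1,\dots,\nu$. Branch $c$ has a rational weight $w_c>0$ and a family of disjoint subsets of $V$, called its* groups. *A* ballot *of $c$ is a choice of a linear order on each of its groups. A* profile *$\mu$ gives each branch $c$ a measure $\mu_c$ of total mass $w_c$ on its ballots.*

The *size* of a profile is its total number of ballots of positive mass. A branch *groups* a pair if one of its groups contains both items. The *tally* of $\mu$ is
$$T_\mu(u,v)=\sum_{c\text{ groups }\{u,v\}}\mu_c(u\prec v).$$
A *target* is a nonnegative rational function $T$ such that $T(u,v)+T(v,u)$ is the total weight of the branches that group $\{u,v\}$.

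We also fix a partition $\mathcal C$ of $V$ into *cells* such that every group is a union of cells. Large cells save auxiliary items, at the price of losing control of the pairs inside a cell. Let $W=\sum_c w_c$.

**Lemma 5.** *Given a scheme, cells, and a target $T$, one can compute in polynomial time a tournament matrix $P$ on $V\cup X$, where $|X|=O(\nu(\nu+|\mathcal C|))$, with the following properties.*

*(a) A profile of size $k$ and tally $T$ yields, in polynomial time, a RUM of support $k$ that represents $P$.*

*(b) Any RUM $R$ on $V\cup X$ of support $k$ yields a profile $\mu$ with at most $k$ ballots per branch such that the following holds. If $u,v$ lie in different cells and $M(R)$ is within $\delta$ of $P$ on all pairs in $X\cup\{u,v\}$, then*
$$|T_\mu(u,v)-T(u,v)|=O(W\nu^2\delta).$$
*If $R$ represents $P$, then $\mu$ has size at most $k$.*

*Proof.* Add markers $m_1,\dots,m_\nu$, each as a new cell. The *layout* of branch $c$ is a sequence of blocks $B_1,B_2,\dots$. It starts with $\{m_c\}$ and continues, in a fixed order, with the groups of $c$ and all remaining cells. Add an anchor $z_{c,j}$ for each block, and one further item $o$. The markers, the anchors, and $o$ form $X$.

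The *lift* of a ballot of $c$ is the permutation
$$(\text{anchors of other branches}),\ o,\ B_1,\ z_{c,1},\ B_2,\ z_{c,2},\ \dots$$
The initial anchors are in lexicographic order, groups are ordered by the ballot, and the other cells have a fixed internal order. A pair that $c$ does not group has the same order in all lifts of $c$. Extend $T$ by zero to pairs that meet $X$, and put
$$W P_{x,y}=T(x,y)+\sum_{c\text{ does not group }\{x,y\}}w_c\,[x\prec y\text{ in the lifts of }c].\tag{1}$$
Lifting a profile and dividing its masses by $W$ proves (a).

For (b), let $E_c$ be the event $o\prec z_{c,1}$. Let $\mu_c$ be $w_c$ times the law of the induced ballot conditioned on $E_c$. If $E_c$ has probability zero, use any ballot. Write $E\approx E'$ if the symmetric difference of the two events has probability $O(\delta)$.

Let $z\neq z_{c,1}$ be an anchor of $c$. Since $P_{z_{c,1},z}=1$, the event $E_c$ implies $o\prec z$ except with probability $\delta$. Both events have probability $w_c/W\pm\delta$. Hence $\{o\prec z\}\approx E_c$ for every anchor $z$ of $c$.

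Now let $x$ be $u$, $v$, or a marker. If $z$ precedes $x$ in the lifts of $c$, then $P_{z,x}=1$. Otherwise $P_{x,z}=w_c/W$ and $P_{o,x}=1$, so the same argument gives $\{x\prec z\}\approx\{o\prec z\}\approx E_c$. Any two blocks are separated by an anchor. Thus, for two such items in different blocks, $E_c$ implies that they are ordered as in the layout of $c$, except with probability $O(\delta)$.

Applying this to $m_c$ and $m_{c'}$ gives $\Pr[E_c\cap E_{c'}]=O(\delta)$ for $c\ne c'$. Let $S$ count the events $E_c$ that occur. Since $|S-1|\le 1-S+S(S-1)$, we get $\mathrm E|S-1|=O(\nu^2\delta)$. Therefore
$$\Pr[u\prec v]=\sum_c\Pr[E_c\text{ and }u\prec v]\pm O(\nu^2\delta).$$
If $c$ groups $\{u,v\}$, its summand is $\mu_c(u\prec v)/W\pm\delta$. Otherwise $u$ and $v$ lie in different blocks, and its summand is within $O(\delta)$ of $1/W$ times the corresponding term of (1). This proves the estimate.

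If $R$ represents $P$, the events $E_c$ have positive probability and partition its support. This gives the size bound. □

## 5. Exact Representation with $k$ Permutations

In this section we determine the complexity of Problem 2 for each fixed $k$.

**Theorem 6.** *Problem 2 is in P for $k\le2$. For every fixed $k\ge3$ it is NP-complete, and it remains so if the RUM must be uniform on a multiset of $k$ permutations.*

*Proof.* The case $k=1$ is a transitivity test. Let $k=2$. If $P$ has an entry $\alpha\notin\{0,\frac12,1\}$, the weights must be $\alpha$ and $1-\alpha$, and the entries determine both permutations. Otherwise $s(P)\le2$ iff the pairs with $P_{u,v}=1$ form a partial order of dimension at most two. This can be tested in polynomial time (see Yannakakis, 1982).

For membership in NP, guess the permutations and solve a linear program for their weights.

For hardness, take a tripartite formula with classes indexed by $c\in\mathbb Z_3$. We use three branches, also indexed by $\mathbb Z_3$, and $k-3$ branches with no groups. All weights are 1 and all cells are singletons. By Lemma 5, $s(P)\le k$ iff the target is attained with one ballot per branch, in which case there is a uniform representation.

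Call a pair *split* if it is grouped twice and the target asks for each order once. Call it *fixed* if the target gives one of its orders mass zero.

*Clauses.* Each clause has items $a,b$ and $d_c,f_c$ for $c\in\mathbb Z_3$. Its group in branch $c$ is $\{a,b,d_c,d_{c-1},f_c\}$. Set $T(b,a)=1$ and $T(a,b)=2$. The pairs $\{a,d_c\}$ are split. We fix
$$d_c\prec b,\qquad d_c\prec d_{c-1},\qquad f_c\prec a,\,b,\,d_{c-1}.$$

*Variables.* A variable of class $c$ with $t$ occurrences has items $p_0,\dots,p_{4t+2}$. They form a group in branch $c$. Together with the items $f_c$ of the clauses containing the variable, they also form a group in branch $c+1$. The pairs $\{p_i,p_{i+1}\}$ are split, and $p_i\prec p_j$ is fixed for $j\ge i+2$.

The $j$th occurrence gets *index* $i=4j$ if it is positive, and $i=4j+1$ if it is negative. Its item $f_c$ is fixed above $p_0,\dots,p_i$ and below $p_{i+2},p_{i+3},\dots$. The items $f_c$ in one group are fixed in order of index.

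*Connectors.* An occurrence of class $c$ and index $i$ has the group $\{d_c,f_c,p_{i+1}\}$ in branch $c+2$. We fix $p_{i+1}\prec d_c$. The pairs $\{f_c,d_c\}$ and $\{f_c,p_{i+1}\}$ are split.

The groups of each branch are disjoint, and every grouped pair now has a target.

Suppose that three ballots attain the target. In a variable group, two consecutive pairs $(p_i,p_{i+1})$ and $(p_{i+1},p_{i+2})$ cannot both be inverted. Each pair is inverted in exactly one of the two groups. So branch $c+1$ inverts either exactly the pairs with odd $i$ or exactly those with even $i$. Set the variable to true in the first case. An occurrence of index $i$ is then true iff $p_i\prec p_{i+1}$ in branch $c+1$.

For a clause, choose $c$ with $b\prec a$ in branch $c+1$. In that branch $d_c\prec b\prec a$. Hence $f_c\prec a\prec d_c$ in branch $c$, and so $p_{i+1}\prec d_c\prec f_c$ in the connector. It follows that $p_i\prec f_c\prec p_{i+1}$ in branch $c+1$. The clause is satisfied.

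Conversely, take a satisfying assignment. Order the items $p_i$ as just described. Insert the item $f_c$ of index $i$ immediately after the last of $p_0,\dots,p_i$, so that $f_c\prec p_{i+1}$ iff its literal is true. Order the connector as $p_{i+1},d_c,f_c$ for a true literal and as $f_c,p_{i+1},d_c$ for a false one. For each clause, pick a class $c$ whose literal is true, and use
$$\begin{array}{ll}\text{branch }c:& f_c,\ a,\ d_c,\ d_{c+2},\ b\\ \text{branch }c+1:&\{f_{c+1},d_{c+1}\},\ d_c,\ b,\ a\\ \text{branch }c+2:&\{f_{c+2},d_{c+2}\},\ a,\ d_{c+1},\ b.\end{array}$$
Within braces, $f$ comes first iff its literal is true. These ballots attain the target. □

## 6. Encoding Boolean Constraints

The preceding proof relies on having one ballot per branch. In this section we build constraints that bind profiles of any size. We start with a cancellation lemma, proved in the Supplementary Material.

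**Lemma 7.** *Let $S,S'$ be disjoint sets, and let $F\subseteq S\times S'$ contain at most one pair for each element of $S$. For any $S_0\subseteq S$ and $S_0'\subseteq S'$, one can construct four orders of $S\cup S'$ such that:*

- *each pair inside $S$ or inside $S'$ is ordered each way twice;*
- *for $(u,v)\in S\times S'$, we have $v\prec u$ in exactly one order if $(u,v)\in(S_0\times S'_0)\setminus F$, and in none otherwise.*

A *term system* of width $r$ has Boolean variables $y_1,\dots,y_m$, split into $r$ parts, and a list of *terms*. A term $t$ is a conjunction with at most one literal from each part, and it has a rational *demand* $p_t\in[0,1]$. For a distribution $D$ on assignments, let $D(t)$ be the probability that $t$ holds. Call $D$ *feasible* if each variable is true with probability $\frac12$ and $D(t)\ge p_t$ for all $t$.

**Lemma 8.** *From a term system one can compute in polynomial time a scheme with $2r+3$ branches, of total weight $16r+6$, and a target $T$. The items are one item $g_t$ per term and a set $H$ of $2m+3$ others, including an item $h$. Each group contains all or none of the $g_t$. The demands affect only the targets of the pairs $\{h,g_t\}$, with $T(h,g_t)=p_t$. Moreover:*

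*(a) A feasible $D$ of support $k$ yields, in polynomial time, a profile with tally $T$ and size at most $(16r+6)k(j+1)$. Here $j$ is the number of distinct ratios $p_t/D(t)$, with $0/0=0$.*

*(b) A profile $\mu$ with at most $k$ ballots per branch yields a distribution $D$ of support at most $k$ such that the following holds for each $t$. If $T_\mu$ is within $\delta$ of $T$ on all pairs in $H\cup\{g_t\}$ other than $\{h,g_t\}$, then*
$$D(t)\ge T_\mu(h,g_t)-O(r\delta).$$

*Proof.* Let $G=\{g_t\}$. The set $H$ consists of $h^-,h,h^+$ and the *literal items* $A=\{a_i\}$ and $B=\{b_i\}$, where $a_i$ stands for $y_i$ and $b_i$ for $\neg y_i$.

Let $y$ be an assignment and $J$ a set of terms that it satisfies. Put $G_J=\{g_t:t\in J\}$, $A_\beta=\{a_i:y_i=\beta\}$, and $B_\beta=\{b_i:y_i=\beta\}$. We describe the branches together with the ballots that $(y,J)$ contributes to them. The weight of each branch is the number of these ballots.

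1. The *main* branch has a single group containing all items. Its ballot is
$$G\setminus G_J,\ \ A_0,\ \ h^-,\ \ B_1,\ \ h,\ \ G_J,\ \ A_1,\ \ h^+,\ \ B_0.$$
Thus a literal item is above $h$ iff its literal is true.

2. The second branch has groups $G\cup\{h^-\}$, $A$, and $B$. Its ballot reverses the main ballot on each group.

3. The third branch has the group $A\cup B$. It gets the four orders of Lemma 7 for $S=B$, $S'=A$, $F=\{(b_i,a_i)\}_i$, and the rectangle $B_1\times A_1$.

4. For each part, and for each of its two sets $\Lambda$ of positive or negative literal items, there is a branch with the group $G\cup\Lambda$. Let $S=G$, $S'=\Lambda$, and let $F$ join each term to its literal in $\Lambda$, if it has one. The branch gets the eight orders of Lemma 7 for the two rectangles $(G\setminus G_J)\times\Lambda$ and $G_J\times\{\text{true literals of }\Lambda\}$.

We count over these $16r+6$ ballots. Pairs inside $G\cup\{h^-\}$, $A$, or $B$ are ordered each way equally often.

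The main ballot has $a_{i'}\prec b_i$ exactly when $(b_i,a_{i'})\notin B_1\times A_1$. So in total $a_{i'}\prec b_i$ occurs once if $i\ne i'$, and $1-y_i$ times if $i=i'$.

The main ballot puts a literal item $\lambda$ below $g_t$ iff $t\in J$ and $\lambda$ is false. So in total $\lambda\prec g_t$ never occurs if $\lambda$ belongs to $t$, and occurs once otherwise.

Every other pair is grouped only by the main branch. Its order there is constant, or depends on a single $y_i$, or, for $\{h,g_t\}$, depends on whether $t\in J$. Consequently, all distributions of $(y,J)$ with unbiased variables and $\Pr[t\in J]=p_t$ give the same explicit tally. We take this expression as $T$.

For (a), draw $y\sim D$ and a uniform $\theta\in[0,1]$. Let $J$ contain the satisfied terms with $\theta<p_t/D(t)$. There are at most $k(j+1)$ outcomes $(y,J)$.

For (b), draw a main ballot from $\mu$ and set $y_i=[h\prec a_i]$. Let $D$ be the law of $y$. Each of the relations
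$$h^-\prec b_i,\qquad a_i\prec h^+,\qquad h^-\prec h,\qquad h\prec h^+$$
fails with probability at most $\delta$. Each of the events
$$h^-\prec a_i,\qquad h\prec a_i,\qquad b_i\prec h,\qquad b_i\prec h^+$$
has probability $\frac12\pm\delta$. Since $T(a_i,b_i)=\frac12$ and all contributions to a tally are nonnegative, $\Pr[b_i\prec a_i]\ge\frac12-\delta$.

Up to probability $\delta$, each of $b_i\prec a_i$ and $h\prec a_i$ implies $h^-\prec a_i$. Likewise, each of $b_i\prec a_i$ and $b_i\prec h$ implies $b_i\prec h^+$. Comparing probabilities gives
$$\{h\prec a_i\}\approx\{b_i\prec a_i\}\approx\{b_i\prec h\}.$$
So, except with probability $O(\delta)$, a given literal item is above $h$ iff its literal is true under $y$. Finally, each literal item $\lambda$ of $t$ has $T(\lambda,g_t)=0$, so it is above $g_t$ except with probability $\delta$. Hence $h\prec g_t$ implies $t$, except with probability $O(r\delta)$. □

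We attach a formula to a term system as follows. The *guard* of a tripartite formula $\psi$ has the variables of $\psi$ and two flags $f,f'$, and has width 5. Each clause contributes nine terms:

- its seven satisfying local assignments, each with demand $\frac18$;
- its falsifying local assignment conjoined with $f\wedge\neg f'$, and the same assignment conjoined with $\neg f\wedge f'$, each with demand $\frac1{16}$.

Given an assignment $y^*$, draw a uniform $\xi\in\{0,1\}^3$ and flip all variables of class $c$ when $\xi_c=1$. Draw $f$ uniformly and independently. In the *idle* distribution, always set $f'\ne f$. In the *active* distribution, set $f'=f$ iff $\xi=0$.

**Observation 9.** *(a) The idle distribution is feasible for every $y^*$, and the active distribution is feasible if $y^*$ satisfies $\psi$. In both cases all demands are met with equality.*

*(b) If $D(t)\ge p_t-\delta$ for the nine terms of a clause, then the probability that $f=f'$ and the clause is false is at most $9\delta$.*

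*Proof.* The local assignment of each clause is uniform. If $y^*$ satisfies $\psi$, the falsifying one occurs only when $\xi\neq0$. This gives (a). For (b), the nine terms are mutually exclusive, their demands sum to 1, and none of them holds on the stated event. □

## 7. Hardness of Exact Compression

In this section we show that Carathéodory's bound is asymptotically the best possible in polynomial time, unless $\mathrm P=\mathrm{NP}$. We first construct the matrix $Q$ that an unsatisfiable formula will force one branch to represent.

Let $U=[m]^2$ be a grid of $N=m^2$ *points*, with $m\ge2$. Its rows and columns are *lines*, listed in a fixed order with the rows first. The *core* $C$ consists of the points, two items $e^\pm$, and four items $\rho_\ell^\pm,\lambda_\ell^\pm$ for each line $\ell$.

For a point $a$ on row $\ell_1$ and column $\ell_2$, let $\mathrm{top}(a)$ be the sequence
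$$(\rho^+_\ell)_{\ell\not\ni a},\ e^+,\ a,\ \lambda^+_{\ell_1},\ \rho^+_{\ell_1},\ (\lambda^+_\ell)_{\text{rows }\ell\ne\ell_1},\ \lambda^+_{\ell_2},\ \rho^+_{\ell_2},\ (\lambda^+_\ell)_{\text{columns }\ell\ne\ell_2}.$$
Let $\mathrm{bottom}(a)$ be the reverse of this sequence, with $-$ in place of $+$. Choose an ordered pair of distinct points $(a,b)$ uniformly, and form the permutation
$$\mathrm{bottom}(b),\quad U\setminus\{a,b\}\text{ in row-major order},\quad\mathrm{top}(a).$$
Let $Q$ be the matrix of this RUM. If $u$ precedes $v$ in row-major order, then $v\prec u$ iff $a=u$ or $b=v$. Hence
$$Q_{v,u}=\frac2N-\frac1{N(N-1)}.\tag2$$

**Lemma 10.** *Any RUM that agrees with $Q$ on all pairs, except possibly pairs of points on a common line, has support at least $m^2(m-1)^2/2$.*

*Proof.* In such a RUM, the following hold with probability one:

- $u\prec\rho_\ell^+$ for $u\in\ell$;
- $e^+\prec\lambda_\ell^+$ for every line $\ell$;
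- $\rho_\ell^+\prec\lambda_{\ell'}^+$ for distinct parallel lines $\ell,\ell'$.

The event $\lambda_\ell^+\prec\rho_\ell^+$ implies $e^+\prec\rho_\ell^+$. Both have probability $1/m$, so they coincide. They cannot hold for two parallel lines at once, since that would give
$$\lambda^+_\ell\prec\rho^+_\ell\prec\lambda^+_{\ell'}\prec\rho^+_{\ell'}\prec\lambda^+_\ell.$$
Thus at most one row and one column have their $\rho^+$ item above $e^+$, and so at most one point is above $e^+$. Symmetrically, at most one point is below $e^-$.

Let $u,v$ be points on no common line, with $u$ first in row-major order. The events $e^+\prec u$ and $v\prec e^-$ each have probability $1/N$, and each implies $v\prec u$. By (2) they intersect. So some permutation in the support has $u$ as its only point above $e^+$ and $v$ as its only point below $e^-$. Different pairs need different permutations, and there are $m^2(m-1)^2/2$ pairs. □

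Call an order of $C$ *compact* if all rows are contiguous in it, or all columns are. A compact order is a concatenation of $9m+2$ *segments*, each of which is a line or a single item that is not a point.

**Lemma 11.** *One can compute in polynomial time an order $\tau_0$, compact orders $\sigma_i,\tau_i$, and positive rationals $\alpha_i$, for $1\le i\le I=O(1)$, such that*
$$Q=M(\tau_0)+\sum_{i=1}^I\alpha_i\big(M(\tau_i)-M(\sigma_i)\big).\tag3$$

*Proof.* Split $C$ into eleven classes: $U$, $\{e^+\}$, $\{e^-\}$, and eight classes of line items according to letter, sign, and direction. Give $U$ the row-major order, and give the classes of line items the order of their lines. Say that $\rho_\ell^\pm$ is *linked* to the item $\lambda_\ell^\pm$ of the same sign and to the points of $\ell$.

Within a class, $Q_{u,v}$ depends only on which of $u,v$ is first in the class order. For points this is (2). Two line items of a class exchange their usual positions iff a specified one of the two lines is selected, which has probability $1/m$.

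Between two classes, $Q_{u,v}$ depends only on whether $u$ and $v$ are linked. Indeed, all $-$ items precede all $+$ items. A point $u$ is always below every $\lambda^+_\ell$. It is above $e^+$ iff $u=a$, and above $\rho^+_\ell$ iff $u=a$ and $u\notin\ell$. For two $+$ items, the claim follows because the row and column of $a$ are independent and uniform. The $-$ items are symmetric.

Let $\tau_0$ concatenate the classes. Then $Q-M(\tau_0)$ is a rational linear combination of $O(1)$ differences $M(\tau)-M(\sigma)$ of three kinds:

- $\tau$ is obtained from $\sigma$ by reversing one class;
- $\tau$ is obtained by exchanging two classes that are adjacent in $\sigma$;
- for two classes with links between them, $\sigma$ lists each $\rho$ item directly before the items linked to it in the other class, and $\tau$ moves it directly after them.

All other classes stay contiguous and in their class order, so these orders are compact. Drop the zero coefficients, and exchange $\sigma$ with $\tau$ where a coefficient is negative. □

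**Theorem 12.** *There are absolute constants $K$ and $\gamma$ such that, given a RUM $R$ on $n$ items, it is NP-hard to distinguish between*
$$s(M(R))\le K\qquad\text{and}\qquad s(M(R))\ge\binom n2-\gamma n^{3/2}.$$

*Proof.* Let $\varphi$ be a tripartite formula, and let $m$ be its size. We define a scheme with a *closed* profile that can always be computed, and an *open* profile that exists when $\varphi$ is satisfiable.

One *free* branch has weight 1 and the single group $C$. It carries the RUM defining $Q$ in the closed profile, and the single order $\tau_0$ in the open profile. For each summand $\alpha(M(\tau)-M(\sigma))$ of (3), we add a gate and a switch on fresh items.

*The gate.* Apply Lemma 8 to the guard of $\varphi$ with the extra term $f\wedge f'$, whose item we call $g$. Multiply all weights and masses by $16\alpha$. The closed profile comes from an idle distribution, with demand 0 for the extra term. The open profile comes from the active distribution of a satisfying assignment, with demand $\frac1{16}$.

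Both profiles have size $O(1)$. Their tallies differ only on $\{h,g\}$: the mass of $h\prec g$ is 0 when closed and $\alpha$ when open.

*The switch.* Let $D_1,\dots,D_L$ be the segments of $\sigma$. Take items $Z=\{x_0,\dots,x_L\}$ and $Z'=\{x'_0,\dots,x'_L\}$, where $x_L=h$ and $x_0'=g$ belong to the gate and the others are new. Define two orders, both extending $\sigma$:
$$\begin{aligned}\mathrm{Sep}&:\ x_0,\dots,x_L,\ x_0',\ D_1,\ x_1',\ \dots,\ D_L,\ x_L',\\ \mathrm{Int}&:\ x_0',\ x_0,\ D_1,\ x_1',\ x_1,\ \dots,\ D_L,\ x_L',\ x_L.\end{aligned}$$
The switch has four branches of weight $\alpha$. Each has one group, to which the listed orders are restricted.

| Branch | Group | Closed | Open |
|---|---|---|---|
| 1 | $C\cup Z\cup Z'$ | Sep | Int |
| 2 | $C\cup Z$ | Int | $x_0,\dots,x_L,\tau$ |
| 3 | $(Z\setminus\{h\})\cup Z'$ | Int | Sep |
| 4 | $\{h\}\cup(Z'\setminus\{g\})$ | Int | Sep |

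Let $T$ be the tally of the whole closed profile. Apply Lemma 5, with the rows of $U$ as cells and all other cells singletons. Let $R$ be the RUM obtained from the closed profile. There are $O(1)$ branches and $O(m)$ cells, so $n=m^2+O(m)$.

*Suppose that $\varphi$ is satisfiable.* Open one gate and its switch. Branch 1 changes only on $Z\times C$ and $Z\times Z'$. Branch 2 cancels the change on $Z\times C$. Branches 3 and 4 cancel it on $Z\times Z'$, except for the pair $\{h,g\}$, where the gate cancels it. The only net change is $\alpha(M(\tau)-M(\sigma))$, on pairs inside $C$.

By (3), these changes together cancel the change in the free branch. So the open profile has tally $T$. Its size is bounded by an absolute constant $K$, and Lemma 5(a) gives $s(M(R))\le K$.

*Suppose that $\varphi$ is unsatisfiable.* Take a RUM of support $k$ that represents $M(R)$. Lemma 5(b) gives a profile of size at most $k$ that attains $T$ on all pairs in different cells.

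Fix a gate and its switch. Pairs inside the gate, other than $\{h,g\}$, are grouped only by the gate's branches. So Lemma 8(b), with $\delta=0$ and the scaling undone, gives a distribution $D$ that meets all demands of the guard. By Observation 9(b), $D(f\wedge f')=0$. Lemma 8(b), applied to the extra term, now shows that the gate gives $h\prec g$ mass zero.

Since $T(h,g)=\alpha$, every ballot of branch 1 has $x_L\prec x_0'$. The set $Z$ is in index order in every ballot, because each inverted pair has target zero. Pairs in $Z'\times C$ are grouped only by branch 1, so its ballots satisfy $x'_{j-1}\prec D_j\prec x'_j$ for all $j$. Hence all of $Z$ precedes all of $C$ in branch 1, as in the closed profile.

Pairs in $Z\times C$ are grouped only by branches 1 and 2. Therefore every ballot of branch 2 orders them as Int does, that is, $x_{j-1}\prec D_j\prec x_j$. Both branches thus agree with $\sigma$ on all pairs from different segments.

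This holds for every switch. Subtracting their contributions from $T$, we find that the free branch agrees with $Q$ except possibly on pairs of points on a common line. Lemma 10 gives
$$k\ge \frac{m^2(m-1)^2}2=\binom n2-O(n^{3/2}).\qquad\square$$

A proposed representation can be checked in polynomial time. So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds one with fewer than $\binom n2-\gamma n^{3/2}$ permutations, even under the promise that $K$ suffice.

## 8. Hardness of Sketching with Average Error

Lemma 10 depends on very small differences between probabilities. In this section we give a separate reduction that tolerates average error.

Let $q$ be a positive integer and $\ell$ a multiple of 4, and put
$$L=2^\ell,\qquad d=q\ell/2,\qquad\epsilon=2^{-d/2}=L^{-q/4}.$$
For a *seed* $x\in\mathbb F_{2^d}$, view $\kappa(x)=(x,x^3)$ as a vector in $\mathbb F_2^{2d}$, and cut it into blocks $\kappa_1(x),\dots,\kappa_q(x)\in\mathbb F_2^\ell$. Let $\mathcal U$ be the set of vectors $u=(u_1,\dots,u_q)$ with all blocks nonzero. The *$u$-pattern* of $x$ is $(\langle u_j,\kappa_j(x)\rangle)_{j\le q}$.

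**Lemma 13.** *Let $L\ge16q$.*

*(a) For $u\in\mathcal U$ and a uniform seed, each $u$-pattern in $\{0,1\}^q$ has probability at least $2^{-q}-2\epsilon$.*

*(b) Let $\lambda$ be a nonnegative function on seeds with at most $k$ nonzero values, and let $Z_u=\sum_x\lambda_x(-1)^{\langle u,\kappa(x)\rangle}$. Then*
$$\operatorname*{avg}_{u\in\mathcal U}|Z_u|\ge\frac{\sum_x\lambda_x}{16\sqrt k}.$$

*Proof.* The sum of any nonempty set of pattern bits equals $\mathrm{Tr}(\alpha x+\beta x^3)$ for some $(\alpha,\beta)\ne(0,0)$. The Weil bound (Carlitz & Uchiyama, 1957) states that $|\sum_x(-1)^{\mathrm{Tr}(\alpha x+\beta x^3)}|\le2\cdot2^{d/2}$. Fourier inversion on $\{0,1\}^q$ gives (a).

For distinct $x,x'$, the identity $x^3+x'^3=(x+x')^3+xx'(x+x')$ shows that $\kappa(x)+\kappa(x')$ determines $\{x,x'\}$. So four values of $\kappa$ sum to zero only if their seeds are equal in pairs. For $u$ uniform in $\mathbb F_2^{2d}$, this gives $\mathrm E Z_u^2=\|\lambda\|_2^2$ and $\mathrm EZ_u^4\le3\|\lambda\|_2^4$.

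By the Paley–Zygmund inequality, $|Z_u|\ge\|\lambda\|_2/2$ with probability at least $\frac3{16}$. At most a fraction $q/L\le\frac1{16}$ of all vectors lie outside $\mathcal U$. The average over $\mathcal U$ is therefore at least $\|\lambda\|_2/16$, and Cauchy–Schwarz gives (b). □

**Theorem 14.** *For every $\eta\in(0,1)$ there is a constant $K(\eta)$ with the following property. Given a RUM $R$ on $n$ items and $\epsilon\in[n^{-1/4},n^{-1/5}]$, it is NP-hard to distinguish between these cases:*

- *$s(M(R))\le K(\eta)$;*
- *every RUM with average error at most $\epsilon$ with respect to $M(R)$ has support larger than $\epsilon^{-2+\eta}$.*

*The same holds for the RMSE.*

*Proof.* Fix an integer $q>48/\eta$. Hidden constants may depend on $q$. Let $\varphi$ be a tripartite formula, padded to be sufficiently large. Let $\ell$ be the least multiple of 4 with $L\ge|\varphi|$.

Consider a circuit whose inputs are an assignment for $\varphi$, a seed $x$, and bits $y_{j,v}$ for $j\le q$ and nonzero $v\in\mathbb F_2^\ell$. It accepts iff
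$$\text{the assignment satisfies }\varphi\qquad\text{or}\qquad y_{j,v}=\langle v,\kappa_j(x)\rangle\ \text{ for all }j,v.$$
It has size $O(L\log L)$. Let $\psi$ be the formula obtained from it by Observation 3.

Form a term system from the guard of $\psi$ and two more kinds of terms:

- the terms $(f,f')=(0,0),(0,1),(1,0)$, with demands $\frac1{16},\frac7{16},\frac7{16}$;
- for each $u\in\mathcal U$ and $\beta\in\{0,1\}^q$, the *test* $f\wedge f'\wedge\bigwedge_j(y_{j,u_j}=\beta_j)$, with demand $(2^{-q}-2\epsilon)/16$.

Making $\{y_{j,v}\}_v$ a separate part for each $j$ gives width $q+5$. There are $N=(2L-2)^q$ tests.

Apply Lemma 8 and then Lemma 5. The items of the tests form one cell, and all other cells are singletons. Let $Y$ be the set of all resulting items other than test items. For large $L$, both $|Y|$ and the number of clauses of $\psi$ are at most $L^2$.

Finally, replace each item of $Y$ by $N$ consecutive clones in a fixed order. Then $n=N(|Y|+1)$ lies between $L^q$ and $L^{q+3}$, so $\epsilon$ is in the stated range.

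To obtain $R$, choose a uniform seed, set the bits $y_{j,v}$ from it, and extend to a satisfying assignment $y^*$ of $\psi$. Then take the active distribution of $y^*$. By Observation 9 and Lemma 13(a), this mixture is feasible. Its support is polynomial, so Lemmas 8(a) and 5(a), followed by cloning, produce $R$ in polynomial time.

*Suppose that $\varphi$ is satisfiable.* Fix a satisfying assignment and any seed. Draw $q$ independent uniform bits, and set all $y_{j,v}$ equal to the $j$th bit. The circuit accepts all $2^q$ resulting inputs. The mixture of their active distributions gives each test probability $2^{-q}/16$ and meets the other demands with equality. It has support at most $16\cdot2^q$ and only two ratios $p_t/D(t)$. Lemmas 8(a) and 5(a) give $s(M(R))=O(1)$.

*Suppose that $\varphi$ is unsatisfiable.* Let $R'$ have support $k$ and average error at most $\epsilon$. Its errors sum to at most $\epsilon n^2/2\le\delta N^2$, where $\delta=2\epsilon L^4$.

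Keep one uniformly random clone of each item of $Y$. By linearity of expectation, for some choice the errors $\mathrm{err}(\cdot,\cdot)$ of the restricted RUM satisfy
$$\sum_{\{v,v'\}\subseteq Y}\mathrm{err}(v,v')+\frac1N\sum_{\text{tests }t}\ \sum_{v\in Y}\mathrm{err}(g_t,v)\le\delta.$$
Thus all errors inside $Y$ are at most $\delta$. If $\delta_t$ is the largest error inside $Y\cup\{g_t\}$, the average of $\delta_t$ over the tests is also at most $\delta$.

Lemmas 5(b) and 8(b) give a distribution $D$ on at most $k$ assignments. It meets the demand of each test $t$ up to $O(\delta_t)$, and every other demand up to $O(\delta)$. The three terms on the flags imply $D(f\wedge f')\le\frac1{16}+O(\delta)$. By Observation 9(b), the probability that $f\wedge f'$ holds and $\psi$ fails is $O(\delta L^2)$.

Let $\lambda_x$ be 16 times the probability that $f\wedge f'$ holds, $\psi$ is satisfied, and the seed is $x$. Then $\lambda$ has at most $k$ nonzero values, and $\sum_x\lambda_x\le1+O(\delta)$.

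Since $\varphi$ is unsatisfiable, every assignment satisfying $\psi$ has $y_{j,v}=\langle v,\kappa_j(x)\rangle$. So, for the test $t=(u,\beta)$, the seeds with $u$-pattern $\beta$ have $\lambda$-mass at least
$$2^{-q}-O(\epsilon+\delta L^2+\delta_t).$$
Sum this over the patterns of even parity, and separately over those of odd parity. Each of the two masses is at least $\frac12-\Delta_u$, where $\Delta_u\ge0$ and $\operatorname{avg}_{u\in\mathcal U}\Delta_u=O(\epsilon L^6)=o(1)$.

The sum of the two masses is $\sum_x\lambda_x$, and their difference is $Z_u$. Hence $\sum_x\lambda_x\ge\frac12$ and $|Z_u|\le2\Delta_u+O(\delta)$. Lemma 13(b) now gives
$$\frac1{32\sqrt k}\le O(\epsilon L^6),\qquad\text{so}\qquad k\ge\Omega\big(\epsilon^{-2+48/q}\big)>\epsilon^{-2+\eta}$$
for large $L$. The claim for the RMSE follows because it is at least the average error. □

## 9. Conclusions

We showed that exact representation of a tournament matrix becomes NP-complete at three permutations. We also showed that, unless $\mathrm P=\mathrm{NP}$, a promise of bounded support improves neither the leading term of Carathéodory's bound nor the exponent of the sampling bound for polynomial-time algorithms.

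The constants in Theorems 12 and 14 are large, and we have not optimized them. Does either theorem hold with three permutations? Can the loss $\eta$ in Theorem 14 be reduced to a polylogarithmic factor?

## Supplementary Material

### A. Missing Proofs

#### A.1. Proof of Observation 3

Introduce a variable for each gate. Express the gates and acceptance by clauses of exactly three literals, repeating literals where needed. Make three copies of each variable, one per class, and use the $j$th copy in position $j$ of each clause. For each variable, add the six clauses that exclude unequal values of its three copies. Identify the inputs of the circuit with their first copies. □

#### A.2. Proof of Lemma 7

Partition $S_0\cup S_0'$ into ordered *units*. For each $v\in S'_0$, one unit lists its $F$-neighbors in $S_0$ and then $v$. Each remaining element of $S_0$ is a unit by itself.

The first order lists $S\setminus S_0$, then the units, then $S'\setminus S'_0$. The second is the same, except that the units appear in the opposite sequence, with their internal orders unchanged. A pair in $S_0\times S_0'$ lies in two different units iff it is not in $F$, and then it is inverted in exactly one of these two orders. No other pair of $S\times S'$ is inverted.

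For each of these two orders, add the order that lists its restriction to $S$ reversed, followed by its restriction to $S'$ reversed. The two added orders invert no pair of $S\times S'$, and they balance all pairs inside $S$ and inside $S'$. □
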